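# Inference Auctions for Clusters: A Truthful Approximation Scheme for Routing, Ordering, and Eviction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When requests pile up at an LLM cluster, the provider must decide where each one runs, in what order, and which prefixes each worker keeps in its cache. The inference auction of Harris et al. sells rank in a depth-first order on one worker. We design an auction that makes all three decisions, for any number of workers, and lets each request bid an arbitrary nonincreasing function of its latency. For every fixed $\varepsilon>0$, it runs in polynomial time and is truthful in expectation. With workers that are $1+\varepsilon$ times faster and have no extra cache, it obtains a $1-\varepsilon$ fraction of the welfare of the best routing, ordering, and eviction policy. Without the extra speed, this guarantee is NP-hard to achieve. For linear delay costs no extra resource is needed: we give a deterministic truthful approximation scheme for weighted time-to-first-token.

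## 1 Introduction

A provider that serves an LLM on many workers makes three decisions about a backlog of requests. It routes each request to a worker, orders the requests at that worker, and chooses which prompt prefixes stay in the worker's key-value (KV) cache. These decisions interact. Sending requests with a common prefix to one worker saves computation but makes them wait for each other. Serving an urgent request early may displace a prefix that must then be recomputed. The best compromise depends on what delay costs each user, which only the users know.

Harris et al. [1] proposed eliciting this information by auction. Their mechanism handles one worker. It uses queue rank as a proxy for time-to-first-token (TTFT), takes values to be linear in rank, and optimizes over depth-first-search (DFS) orders of the request radix tree. They leave multiple workers and richer latency preferences open. Both call for a different approach. Once values depend on time, DFS orders can be worse than optimal by a factor linear in the number of requests (Proposition 2.3). Exact optimization becomes NP-hard, and approximate optimization generally breaks the incentives of Vickrey–Clarke–Groves (VCG) payments.

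We settle both questions for batch prefill, up to an arbitrarily small error. We show that the latencies of every cluster schedule can be approximated, request by request, within one bid-independent set over which exact optimization is tractable. Our contributions are as follows.

**Auctions for Many Workers and Arbitrary Latency Preferences (Sections 2 and 3).** Our main result, Theorem 3.2, is a truthful-in-expectation auction that obtains a $1-\varepsilon$ fraction of optimal welfare at speed $1+\varepsilon$. The number of workers, the cache size, and the radix tree are all part of the input. Users may own many requests, each with its own value curve. The provider may also set a time by which the whole batch must finish.

**Guarantees Without Extra Speed (Section 3.3).** When each request bids one cost per unit of delay, we obtain a deterministic, dominant-strategy $(1+\varepsilon)$-approximation on the original hardware. With just two distinct deadlines, no approximation scheme exists at the original speed unless P = NP.

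**Routing and Eviction (Section 4).** The auctions rest on two structural results. The first compresses the joint behavior of arbitrarily many workers into a dynamic program of polynomial size. The second shows that a small amount of extra cache can be replaced by a small delay, even when one prompt fills the entire cache.

These results concern what is possible in polynomial time. The degree of the polynomial is a tower of exponentials in $1/\varepsilon$, and we report no experiments.

## 2 Cluster Schedules and Our Bidding Environment

**Notation.** We write $[K]=\{1,\dots,K\}$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate. Accuracy parameters are fixed rational constants.

**Requests and Workers.** A batch of $n$ requests is present at time $0$. Each request belongs to a user, and a user may own several. The prompts are public and nonempty, with total length $M$.

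We use the uncompressed radix tree. Its root $\rho$ is the empty string, and its other nodes, called *tokens*, are the distinct nonempty prefixes. Request $r$ ends at token $z_r$. The *path* of a token consists of the token and its ancestors other than $\rho$. A set is *closed* if it contains the path of each of its members. There are $k\le n$ identical workers. Each can cache $B$ tokens, where $B$ is at least the length of the longest prompt.

**Definition 2.1 (Cluster Schedule).** A *run* with capacity $B$ is a sequence of closed sets $\emptyset=X_0,X_1,\dots$ with $|X_t|\le B$ and $|X_t\setminus X_{t-1}|\le1$. A *schedule* $\pi$ consists of one run per worker. The completion step $C_r(\pi)$ is the first $t$ at which some worker's cache contains $z_r$.

Thus a step computes one token, eviction is free, and an evicted token costs another step if it is needed again. Workers do not exchange cache entries. At speed $s$, step $t$ ends at time $t/s$.

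**Throughput.** The provider chooses an integer *horizon* $H\le M$ such that some schedule completes every request by step $H$. We call such schedules *admissible*. If $k=1$ and $H$ is the number of tokens, they are the schedules that compute each token once without idling, which is the cache optimality required in [1]. Taking $H=M$ imposes no restriction (Appendix A).

**Values and Latency.** Request $r$ has a private nonincreasing value curve $v_r:[0,\infty)\to[0,\infty)$. Deadlines, discounting, and tiered service targets are special cases. Values add across a user's requests, and utilities are quasilinear and risk neutral. Our benchmark is
$$\mathrm{OPT}=\max_{\pi\text{ admissible}}\sum_r v_r(C_r(\pi)).$$
A bid $b_r$ reports the curve at the $O(M)$ times at which steps end. Running times are polynomial in $M$ and the bit length of the bids.

**Definition 2.2 (Cluster Inference Auction).** An auction maps bids to a possibly random schedule, a *release step* $t_r\ge C_r$ for every request, and a payment for every user. A request is valued at the time of its release.

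The option of holding back a finished response serves only to keep incentives exact. Harris et al. show that DFS orders keep half of the optimal rank-based welfare. No comparable bound holds for latency.

**Proposition 2.3.** There are single-worker instances with weights $w_r\in\{0,1\}$ on which every DFS order has $\sum_r w_rC_r\ge n/2$, while a schedule that recomputes just one token has $\sum_r w_rC_r=6$.

## 3 Near-Optimal Inference Auctions

VCG payments are truthful whenever the allocation rule maximizes reported welfare exactly over a range that does not depend on the bids. Section 3.1 constructs such a range, and Section 3.2 derives the auction. Section 3.3 treats workers at their original speed. The proofs are in Appendix B.

### 3.1 A Range That Approximates Every Schedule

A *latency profile* $F=(F_r)_r$ gives a cumulative distribution function for each request's release step. Expected welfare is linear in $F$, whatever the value curves are.

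We divide time into phases of rapidly growing length and empty the caches between phases. A phase is long enough to redo all earlier work. It therefore need not know which requests have already been served, and can be planned with the tools of Section 4. A restart matters only to requests that finish soon after it. Shifting the phase boundaries makes this rare for every request.

**Theorem 3.1.** Fix an integer $\kappa\ge4$ and let $H'=\lfloor(1+4/\kappa)H\rfloor$. There is a bid-independent set $\mathcal P$ of latency profiles supported on $[H']$ with the following properties.

1. Any linear function can be maximized exactly over $\mathcal P$ in polynomial time.
2. For the maximizer $F$, we can sample in expected polynomial time a schedule and release steps such that each $t_r$ has distribution $F_r$.
3. For every admissible $\pi$, the set $\mathcal P$ contains deterministic profiles $t^1,\dots,t^\kappa$ such that every request $r$ satisfies $t_r^a\le5C_r(\pi)$ for all $a$, and $t_r^a\le(1+4/\kappa)C_r(\pi)$ for all but at most one $a$.

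### 3.2 Scheduling Rule and Payments

Let $W(F;b)=\sum_r\mathbb E_{t\sim F_r}\,b_r\big(t/(1+\varepsilon)\big)$ be reported welfare at speed $1+\varepsilon$. As in [1], a user's counterfactual keeps that user's requests in the batch. We write $b_{-u}$ for the bids with those of user $u$ set to zero.

**Algorithm 1 (Cluster Inference Auction).**

1. Set $\kappa=\lceil4/\varepsilon\rceil$ and compute $F^*\in\arg\max_{F\in\mathcal P}W(F;b)$.
2. Sample a schedule and release steps with profile $F^*$.
3. Charge each user $u$ the amount $\max_{F\in\mathcal P}W(F;b_{-u})-W(F^*;b_{-u})$.

**Theorem 3.2 (Main Theorem).** For every fixed $\varepsilon\in(0,1]$, Algorithm 1 runs in expected polynomial time, is truthful and individually rational in expectation, and charges nonnegative payments. On $k$ workers with speed $1+\varepsilon$ and cache size $B$, it always releases every request by time $H$. Under truthful bidding, its expected welfare is at least $(1-\varepsilon)\,\mathrm{OPT}$.

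### 3.3 Guarantees Without Extra Speed

The closest analogue of the bidding language in [1] asks for one number $w_r\ge0$ per request, its cost per unit of delay. For individual rationality, we normalize the value of release at step $t$ to $w_r(H'-t)$.

**Theorem 3.3.** For every fixed $\varepsilon\in(0,1]$, there is a deterministic polynomial-time auction for linear delay costs that is dominant-strategy truthful and individually rational, with nonnegative payments. On $k$ workers with speed $1$ and cache size $B$, it finishes by time $(1+\varepsilon)H$ and achieves
$$\sum_r w_rt_r\le(1+\varepsilon)\min_{\pi\text{ admissible}}\sum_r w_rC_r(\pi).$$

For general value curves the extra speed is necessary, even if incentives are ignored.

**Theorem 3.4.** There is a constant $c>0$ such that approximating $\mathrm{OPT}$ within a factor $1-c$ at speed $1$ is NP-hard. This holds even when $B=H=M$ and each request is worth $1$ until one of two common deadlines and $0$ afterward.

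## 4 Routing and Eviction on One Time Scale

This section plans a single phase of length $D$, allowing an additive error of $\delta D$. The proofs are in Appendix C.

**Theorem 4.1.** Fix $\delta\in(0,1]$. For every integer $D\in[M]$, there is a bid-independent set $\mathcal F(D)$ of *promise vectors* $\tau\in([D+\lfloor\delta D\rfloor]\cup\{\infty\})^n$ with the following properties.

1. For every schedule $\pi$, some $\tau\in\mathcal F(D)$ satisfies $\tau_r\le C_r(\pi)+\lfloor\delta D\rfloor$ for all $r$ with $C_r(\pi)\le D$.
2. Given functions $f_r$ with values in $\mathbb Q\cup\{-\infty\}$, we can find in polynomial time a vector $\tau\in\mathcal F(D)$ maximizing $\sum_r f_r(\tau_r)$, together with a schedule that meets all its finite promises.

### 4.1 Routing Across Many Workers

Divide the phase into a constant number $K$ of windows with $\Delta$ steps each, and put $S=K\Delta$. We describe a worker by the windows in which it holds each token.

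**Definition 4.2 (Plan and Load).** A *plan* $\lambda$ gives each token $x$ a label $\lambda(x)\subseteq[K]$, such that each set $U_j=\{x:j\in\lambda(x)\}$ is closed. With $U_0=\emptyset$, its *load* is the vector with $K$ compute coordinates $|U_j\setminus U_{j-1}|$ and $K$ memory coordinates $|U_j|$. The *budget* $\mathbf w$ equals $\Delta$ in each compute coordinate and $\min\{B+\Delta-1,S\}$ in each memory coordinate.

A dynamic program cannot remember the exact load of every worker. It cannot round loads at every merge either, because one worker may branch at many nodes. We therefore split each plan into a *backbone* with constantly many leaves and a collection of shallow twigs. Backbones can be rounded safely. Twigs are regrouped across workers into small *jobs*, which the dynamic program leaves unassigned. Workers reserve capacity for jobs, and the program records only the total unused reservations. The main difficulty is to make every token lie in constantly many jobs while nearly preserving all $2K$ budgets of every worker.

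**Theorem 4.3.** Fix $K$ and $\gamma>0$, and let $\Delta\in[M]$. There is a bid-independent family of *sketches*, each with a *coverage* $\Lambda(x)\subseteq[K]$ at every token $x$, with the following properties.

1. Any sketch can be turned in polynomial time into $k$ plans with loads at most $\mathbf w+\gamma\Delta$ and $\bigcup_i\lambda_i(x)\supseteq\Lambda(x)$ for all $x$.
2. Any objective $\sum_x\phi_x(\Lambda(x))$, with values in $\mathbb Q\cup\{-\infty\}$, can be maximized exactly over sketches in polynomial time.
3. For any $k$ plans with loads at most $\mathbf w$, some sketch has $\Lambda(x)\supseteq\bigcup_i\lambda_i(x)$ for all $x$.

### 4.2 Trading Cache for Time

These plans may overflow the cache by about $\Delta$ tokens. A small overflow can be costly when a worker alternates between two long prompts that almost fit together. Reordering the work within suitably chosen intervals avoids this cost.

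**Theorem 4.4.** Let $\sigma,L\ge1$ be integers. A run with $T$ steps and capacity $B+\sigma$ can be converted in polynomial time into a run with capacity $B$ in which the first appearance of each token is delayed by at most $21T/L+10L2^L\sigma$ steps.

## 5 Related Work

**Prefix-Aware LLM Serving.** SGLang [2] schedules on a radix tree, and Preble [3] balances prefix reuse across GPUs. Dexter et al. [4] analyze one worker that remembers only its last prompt, and prove hardness when requests have arrival times. Wadlom et al. [5] formulate an NP-hard multi-worker makespan problem. Wang and Buyya [6] study prefix placement, and Miao et al. [7] derive routing prices from a fluid model. McDougall and Sankaralingam [8] price latency through hardware tiers. We know of no earlier approximation scheme for joint routing, ordering, and eviction, even without incentives.

**Scheduling and Routing on Trees.** Sitters [9] gave an approximation scheme for minimum latency on trees, which extends to a constant number of vehicles. Our shifted restarts are his idea. Constant-factor approximations are known for arbitrarily many vehicles [10]. Becker and Paul [11] gave an approximation scheme for makespan on trees with arbitrarily many vehicles. From them we take the ideas of reassigning small pieces and counting vehicles by rounded load. In their problem the load is a scalar and the set to be covered is known in advance. Here the optimization chooses what is served in each window, and the cache links the windows.

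Without prefix sharing, Skutella and Woeginger [12] give an approximation scheme for weighted completion time on parallel machines. Höhn et al. [13] achieve optimal cost for arbitrary cost curves on one machine at speed $1+\varepsilon$. These classical results allow lengths written in binary, whereas prompts are written out in full.

**Truthful Approximation.** We use the standard framework of exact optimization over a fixed range of outcomes or lotteries [14, 15]. Decomposing a fractional optimum into a lottery follows Lavi and Swamy [16]. Deliberate delay as an incentive device appears in Afèche [17].

## 6 Conclusion

Truthful inference auctions can approach the welfare of a fully informed cluster scheduler in polynomial time. This holds for any number of workers, any cache that fits each prompt, and arbitrary latency preferences. An arbitrarily small speedup is sufficient and, unless P = NP, necessary. Linear delay costs need no speedup.

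Our model has one batch, unit cost per token, and no decoding stage. Online arrivals and position-dependent token costs remain open. We also do not know whether speed $1+\varepsilon$ permits fully optimal welfare, or whether Theorem 3.2 has a deterministic or practically efficient version.

## A Appendix for Section 2: Cluster Schedules and Our Bidding Environment

A *copy* of a token in a run is a maximal interval of steps during which the token is cached. Its parent is the copy of the parent token containing that interval. The copies of a run with $T$ steps form a forest with at most $T$ nodes.

To see that $H=M$ is no restriction, keep only the copies on the path of a request at the moment and worker where it is first completed. At most $M$ copies remain. Deleting all steps that create none of them delays no request and enlarges no cache.

**Proof of Proposition 2.3.** Let $n\ge4$ be even and $B=2$. The root has two children, each with $n/2$ children of its own, and each of these $n$ leaves is a request. One request in each subtree has weight $1$. A DFS order finishes a whole subtree before the second weighted request. Alternatively, serve the weighted requests at steps $2$ and $4$, finish the second subtree, and return to the first. This recomputes one token. ∎

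The following fact is used twice in Appendix C. The *height* of a node in a forest is the number of nodes on a longest downward path starting there.

**Lemma A.1.** In a forest with at most $S$ nodes, let $n_h$ count the nodes of height $h$. For all integers $h_0,L\ge1$, some $h\in\{2h_0,4h_0,\dots,2^Lh_0\}$ satisfies $hn_h\le2S/L$.

*Proof.* Each node of height $h+1$ has a child of height $h$, so $n_h$ is nonincreasing. For each candidate $h$, at least $hn_h/2$ nodes therefore have height in $(h/2,h]$. These $L$ intervals are disjoint. ∎

## B Appendix for Section 3: Near-Optimal Inference Auctions

We use the following results from [18, Chapter 6]. For rational polytopes of polynomial vertex or facet complexity, exact linear optimization and separation are polynomial-time equivalent. Given either one, a rational point of the polytope can be written as a convex combination of vertices in polynomial time.

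### B.1 Proof of Theorem 3.1

**Phases.** Put $\delta=\kappa^{-\kappa-1}$ and fix a shift $a\in[\kappa]$. Let $D_0=H$ and $D_p=\lfloor H/\kappa^{a+(p-1)\kappa}\rfloor$ for $p\ge1$. Let $p^*$ be the last index with $D_p\ge1$. For $p\le p^*$,
$$D_{p+1}\le D_p/\kappa,\qquad D_{p+1}+1>D_p/\kappa^\kappa.\tag{1}$$

We run phases $p^*,\dots,0$ in that order. Phase $p$ begins with empty caches, lasts $D_p+\lfloor\delta D_p\rfloor\le2D_p$ steps, and fulfills a promise vector in $\mathcal F(D_p)$. Let $s_p$ be the number of steps before it begins. By (1), $s_p\le3D_{p+1}$. The last phase therefore ends by step $H'$.

Put $e_p=s_p+D_{p+1}+\lfloor\delta D_p\rfloor$ and $e_{-1}=H'+1$. Then $e_{p^*}=0$ by (1), and $e_{p-1}>e_p$. Hence the intervals $I_p=[e_p,e_{p-1})$ partition $\{0,\dots,H'\}$.

**The range.** Let $\mathcal Z_p$ be the convex hull of the $0/1$ vectors
$$\big(\mathbb 1\{s_p+\tau_r\le t\}\big)_{r,\;t\in I_p},\qquad\tau\in\mathcal F(D_p).$$
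Let $\mathcal P_a$ consist of the profiles with $0=F_r(0)\le\dots\le F_r(H')=1$ for which there are points $y^p\in\mathcal Z_p$ satisfying $F_r(t)\le y^p_{r,t}$ for all $p$, all $r$, and all $t\in I_p$. Set $\mathcal P=\bigcup_a\mathcal P_a$.

**Property 1.** Theorem 4.1 optimizes linear functions over each $\mathcal Z_p$, so we can separate over it. The other constraints on $(F,y)$ are explicit. We can therefore optimize over each $\mathcal P_a$ and take the best shift.

**Property 2.** Decompose each $y^p$ into vertices. For a vertex $\chi$, maximizing the linear function with coefficients $2\chi-1$ recovers a corresponding promise vector and schedule. Sample these independently across phases, obtaining vectors $\tau^p$.

Request $r$ is complete by step $A_r=\min_p(s_p+\tau^p_r)$. The distribution function $G_r$ of $A_r$ is computable by independence. For $t\in I_p$, it satisfies $G_r(t)\ge y^p_{r,t}\ge F_r(t)$. Given $A_r$, draw $\zeta$ uniformly from $(G_r(A_r-1),G_r(A_r)]$ and set $t_r=\min\{t:F_r(t)\ge\zeta\}$.

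Unconditionally $\zeta$ is uniform on $(0,1]$, so $t_r$ has distribution $F_r$. Also $F_r(A_r-1)\le G_r(A_r-1)<\zeta$, so $t_r\ge A_r$. All probabilities involved are rational, so exact sampling takes expected polynomial time.

**Property 3.** For each phase, take the vector $\tau^p$ that Theorem 4.1 provides for $\pi$. If $D_{p+1}<C_r\le D_p$, define
$$t^a_r=s_p+C_r+\lfloor\delta D_p\rfloor\in(e_p,H'].$$
We claim that
$$s_{p'}+\tau^{p'}_r\le t\quad\text{whenever }t\ge t^a_r\text{ and }t\in I_{p'}.\tag{2}$$
Such a $t$ has $p'\le p$. If $p'=p$, the left side is at most $t_r^a$. If $p'<p$, then $C_r\le D_{p'+1}$, so the left side is at most $e_{p'}$. This proves (2), and hence $t^a\in\mathcal P_a$.

By (1), $\delta D_p\le C_r/\kappa$. Therefore
$$t^a_r\le(1+1/\kappa)C_r+3D_{p+1}\le5C_r.$$
The middle expression is at most $(1+4/\kappa)C_r$ unless $D_{p+1}\in(C_r/\kappa,C_r)$. At most one integer $i\ge1$ has $\lfloor H/\kappa^i\rfloor$ in this interval. Only the shift $a\equiv i\pmod\kappa$ uses that exponent. ∎

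### B.2 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** User $u$'s expected utility is
$$W\big(F^*;(v_u,b_{-u})\big)-\max_{F\in\mathcal P}W(F;b_{-u}).$$
The second term does not depend on $u$'s bids. A truthful report makes $F^*$ maximize the first term over $\mathcal P$. The utility is then nonnegative because $v_u\ge0$. Payments are nonnegative because $F^*\in\mathcal P$.

Since $4/\kappa\le\varepsilon$, step $H'$ ends by time $H$. Apply Property 3 of Theorem 3.1 to an optimal schedule $\pi$. For every request,
$$\frac1\kappa\sum_av_r\big(t_r^a/(1+\varepsilon)\big)\ge(1-1/\kappa)\,v_r(C_r(\pi)).$$
Some $t^a$ thus has welfare at least $(1-\varepsilon)\mathrm{OPT}$, and so does $F^*$. ∎

**Proof of Theorem 3.3.** Take $\kappa=\lceil8/\varepsilon\rceil$. An outcome consists of a shift and one vector $\tau^p\in\mathcal F(D_p)$ per phase, with all entries of $\tau^0$ finite. Release request $r$ at step
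$$t_r=\sum_p\big|\{t\in I_p:s_p+\tau_r^p>t\}\big|.$$
Every $t<\min_p(s_p+\tau^p_r)$ is counted, so the request is complete by step $t_r$. The step $t=H'$ is not counted, so $t_r\le H'$.

For each shift, $\sum_rw_rt_r$ separates across phases. Theorem 4.1 therefore minimizes it exactly over this bid-independent range, and the preceding VCG argument applies without expectations. By (2), each shift has an outcome with $t_r\le t_r^a$ for all $r$. The average of $t^a_r$ over shifts is at most $(1+8/\kappa)C_r(\pi)$. ∎

### B.3 Proof of Theorem 3.4

Consider three-dimensional matching with three ground sets of size $q$. Petrank [19] showed that, for some $c_0>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-c_0)q$.

We adapt the numerical encoding in [20, 21]. Let $Q=64q$. Create one item for each element and each triple. Elements $i$, $j$, $l$ of the three ground sets, and the triple $(i,j,l)$, receive the respective numbers
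$$\omega=iQ+1,\qquad jQ^2+2,\qquad lQ^3+4,\qquad8-iQ-jQ^2-lQ^3.$$
Four items sum to $15$ exactly when they are a triple and its three elements. Indeed, reduction modulo $Q$ forces one item of each kind, and the coefficients of $Q,Q^2,Q^3$ must then vanish.

Let $Z=100\max|\omega|$. Each item gets its own path of $10Z-\omega$ tokens below the root. The path carries a short request at depth $Z+\omega$ with deadline $4Z+15$, and a long request at its end with deadline $40Z-15$. There are $q$ workers. The instance has polynomial size.

Given $q$ disjoint triples, each worker takes the four items of one triple. It computes the four short prompts and then extends them. This gives welfare $8q$.

Conversely, credit each on-time request to one worker that completes it on time. No worker can complete five short or five long requests on time. Suppose a worker is credited with eight requests. The items of its long requests satisfy $\sum\omega\ge15$, and they leave at most $0.04Z$ other steps before the second deadline. Its short requests must therefore belong to the same items, which gives $\sum\omega\le15$. Workers credited with eight requests thus yield disjoint triples. In the second case of Petrank's theorem, welfare is at most $8q-c_0q$. Any $c<c_0/8$ works. ∎

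## C Appendix for Section 4: Routing and Eviction on One Time Scale

Sections C.1–C.3 prove Theorem 4.3, and Section C.4 proves Theorem 4.4. Section C.5 combines them.

### C.1 Sketches

Make the tree binary by inserting $O(M)$ dummy nodes. Sizes, depths, and loads count only tokens. Plans extend to dummy nodes by taking the union of the children's labels, and we set $\lambda(\rho)=[K]$. The *support* of a labeling is the set of nodes with nonempty labels.

Put $d=2K$. A token with label $\mu$ contributes a vector $c(\mu)\in\{0,1\}^d$ to the load, with coordinates $\mathbb 1\{j\in\mu,\,j-1\notin\mu\}$ and $\mathbb 1\{j\in\mu\}$. Since $c(\mu\cup\mu')\le c(\mu)+c(\mu')$, load is subadditive under unions of labelings. Every nonempty label contributes to a compute coordinate, so a plan within budget has at most $S$ tokens in its support.

The following integers depend only on $K$ and $\gamma$:
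$$R=\lceil24K/\gamma\rceil,\quad E=(R+1)^d,\quad G=R^2E,\quad L=2^KRG,$$
$$Z=4R(d+1)G2^L,\quad\ell=(2^KE+4)Z.$$
Also put
$$\theta=S/R,\qquad P=\theta/(d+1),\qquad q=\lceil\theta/\ell\rceil.$$
All errors will be multiples of $\theta$. Note that $\ell(q-1)\le\theta$.

**Jobs.** A *job* $J$ assigns nonempty labels to a connected set of non-root nodes, with each child's label contained in its parent's. Its size $|J|$ must lie between $1$ and $P$. Its *anchor* is the parent of its top node.

A *direction* is a nonzero vector in $\{0,1/R,\dots,1\}^d$, so there are at most $E$ directions. The direction $e(J)$ of a job is $\operatorname{load}(J)/|J|$ rounded up coordinatewise to this grid. Thus
$$\operatorname{load}(J)\le|J|\,e(J)\le\operatorname{load}(J)+|J|/R.\tag{3}$$
The *class* of a job is the pair consisting of its top label and its direction.

**Pins.** A *pin* $(x,\mu,e,s)$ consists of a node $x$, a class $(\mu,e)$, and a *capacity* $s\in\{0,q,2q,\dots\}$. It commits a worker to hold the path to $x$ in the windows $\mu$, and reserves room for jobs of that class with total size $s$.

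The *backbone* $\beta_i(y)$ of worker $i$ is the union of the labels of its pins in the subtree of $y$. The worker's *nominal load* is
$$q\sum_{\substack{\text{tokens }y\\ q\,\mid\,\operatorname{depth}(y)}}c(\beta_i(y))+\sum_{\text{pins of }i}s\,e.\tag{4}$$

If the worker has at most $\ell$ pins, the first term of (4) is within $2\theta$ of $\operatorname{load}(\beta_i)$ in every coordinate. To see this, cut the backbone at its pins and branching nodes. This gives at most $2\ell$ vertical paths with constant labels, and each contributes an error of at most $q-1$.

**Definition C.1 (Sketch).** A sketch consists of pins for each of the $k$ workers and a collection of jobs, subject to three conditions.

- **(S1)** Each worker has at most $\ell$ pins and nominal load at most $\mathbf w+20\theta$.
- **(S2)** Each node lies in at most $2^{K+1}LE$ jobs.
- **(S3)** For every node $x$ and every class, the jobs of that class anchored in the subtree of $x$ have total size at most the total capacity of the pins of that class in the subtree.

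The coverage $\Lambda(x)$ is the union of the labels that backbones and jobs give to $x$.

### C.2 Decoding and Optimizing Sketches

We need a standard rounding argument in the style of [22, 23].

**Lemma C.2.** Suppose jobs have vectors $p_J\in[0,P]^{d'}$, and let $\xi_{iJ}\ge0$ satisfy $\sum_i\xi_{iJ}=1$. In polynomial time, each job can be assigned to a worker with $\xi_{iJ}>0$ so that worker $i$ receives a total vector of at most $\sum_J\xi_{iJ}p_J+2d'P$.

*Proof.* Consider the linear program on the support of $\xi$ with nonnegativity constraints, one equation per job, and $d'$ constraints for each *active* worker that bound its load by its initial load. Initially all workers are active. Move to a vertex and freeze the integral variables.

Suppose $f>0$ variables remain fractional and $a$ workers are active. These variables involve at most $f/2$ jobs, so $f\le f/2+d'a$. Hence some active worker has at most $2d'$ fractional variables. Deactivate that worker and repeat. Its load can subsequently grow by at most $2d'P$. ∎

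**Proof of Theorem 4.3(1).** Process anchors bottom-up. Assign each job fractionally to unused capacity of its class in the subtree of its anchor. Condition (S3) guarantees enough capacity. With $p_J=|J|e(J)$, each worker's fractional load is at most the second term of (4). Lemma C.2 adds at most $2dP\le2\theta$.

Give each worker the union of its backbone and its jobs. This is a plan, because the backbone's label at each job's anchor contains the job's top label. By (3) and (S1), its load is at most $\mathbf w+20\theta+2\theta+2\theta\le\mathbf w+\gamma\Delta$. The plans together cover $\Lambda$. ∎

**Proof of Theorem 4.3(2).** The *type* at $x$ of a worker with a pin in the subtree of $x$ consists of $\beta_i(x)$, its number of pins in that subtree, and the part of (4) arising there. Nominal coordinates are multiples of $q/R$ in $[0,21S]$, and $q\ge S/(R\ell)$. There are therefore constantly many types. Capacities are at most $21RS$, so there are also constantly many possible pins at a node.

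The state of the dynamic program at $x$ records:

1. the number of workers of each type;
2. for each job containing $x$, its label at $x$ and its exact size and load within the subtree;
3. for each class, the exact slack in (S3) at $x$.

By (S2), there are polynomially many states. A transition chooses states at the children and then makes two further choices.

For workers, it specifies how many have each combination of a left type (or none), a right type (or none), and a list of pins at $x$. There are constantly many combinations, so there are polynomially many choices. They determine the types at $x$.

For jobs, it specifies which partial jobs at the children continue to $x$, which left and right parts are joined, which new jobs begin at $x$, and all their labels at $x$. There are constantly many choices. A job that does not continue is anchored at $x$. Its class is now known, and its size is subtracted from that class's slack.

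We discard transitions that use more than $k$ workers, violate the definition of a job, or violate (S1)–(S3). No job may contain $\rho$. The remaining systems of transitions describe exactly the sketches, up to renaming workers and jobs. The state at $x$ determines $\Lambda(x)$, so storing the best partial objective for each state yields an optimal sketch. ∎

### C.3 Covering Arbitrary Plans by a Sketch

**Proof of Theorem 4.3(3).** Let $\lambda_1,\dots,\lambda_k$ be within budget. If $S<Z$, use no jobs, and give worker $i$ a pin with label $\lambda_i(x)$ and capacity zero at each token $x$ of its support. This is a sketch. So assume $S\ge Z$ and put $h_0=\lfloor2S/Z\rfloor$. Then
$$h_0\ge S/Z\ge1,\qquad2G2^Lh_0\le P.\tag{5}$$

**Step 1: Heavy nodes and twigs.** Apply Lemma A.1 to the tokens in the support of $\lambda_i$. It gives a *scale* $h_i\in\{2h_0,\dots,2^Lh_0\}$ such that the number $n_i$ of tokens of height $h_i$ satisfies $h_in_i\le2S/L$. Give a dummy node in the support the largest height among its children in the support.

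Let $\Gamma_i$, the set of *heavy* nodes, consist of $\rho$ and the support nodes of height at least $h_i$. Its non-root leaves are tokens of height $h_i$. For a nonempty label $\mu$, put
$$\Gamma_i^\mu=\{x\in\Gamma_i:\lambda_i(x)\supseteq\mu\}.$$
This is a subtree of $\Gamma_i$ containing $\rho$, so it has at most $n_i$ non-root leaves.

The components of the support outside $\Gamma_i$, with their labels, are the *twigs* of worker $i$. A twig's *color* is its top label. A twig of color $\mu$ hangs from a node of $\Gamma_i^\mu$, and each of its vertical paths has fewer than $h_i$ tokens.

**Step 2: Blocks.** We carry out Steps 2 and 3 separately for each scale $h$ and color $\mu$, using only workers of scale $h$ and their twigs of color $\mu$. Let $Y$ be the union of the node sets of these twigs. Let $\Gamma^\mu$ be the union of $\Gamma_i^\mu$ over these workers.

Partition $Y$ into connected *blocks*, working bottom-up. Join each node to the unfinished blocks of its children. Finish the block if it has at least $Gh$ tokens, in which case we call it *large*, or if the node's parent is outside $Y$. By (5), each block has at most $2Gh\le P$ tokens. Ignore blocks without tokens.

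Call a non-root node *special* if it is a leaf of some $\Gamma_i^\mu$ or has two children in $\Gamma^\mu$. We charge each special node to a worker whose $\Gamma_i^\mu$ contains it. A leaf is charged to a worker for which it is a leaf. From a branching node, step to the right child and then repeatedly to the leftmost child in $\Gamma^\mu$. This maps branching nodes injectively to leaves of $\Gamma^\mu$, and we charge a worker whose $\Gamma_i^\mu$ contains that leaf. Worker $i$ receives at most $2n_i$ charges.

**Step 3: Jobs.** A block containing a special node becomes a single *special job*, with label $\mu$ throughout. Assign it to the worker $i$ charged for one such node. Its anchor lies in $\Gamma_i^\mu$. Over all colors, the special jobs of worker $i$ have total size at most
$$2^K\cdot2n_i\cdot2Gh_i\le8\theta.\tag{6}$$

Now let $Q$ be a block without special nodes. A *fragment* is the restriction of a twig to $Q$, provided it contains a token. Fragments are connected, and we define their directions as for jobs. Merge the fragments of $Q$ that have the same top node and the same direction, taking unions of labels. Each result is a job, which we call *ordinary*.

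Suppose a fragment of worker $i$ has a top $x$ other than the top of $Q$. Then $x$ is the top of its twig, so $x\notin\Gamma_i^\mu$, while its parent lies in $Q\cap\Gamma_i^\mu$. This parent is not special. It therefore has a child in $\Gamma_i^\mu$, and that child is its only child in $\Gamma^\mu$. Hence $x$ is the first node outside $\Gamma^\mu$ on the way down from the root to $x$.

It follows that the fragments containing any given node have at most two different tops. The node lies in at most $2E$ jobs for this scale and color. Summing over scales and colors proves (S2).

**Step 4: Assigning ordinary jobs.** Call an ordinary job *detached* if its top is the top of a large block. A block has at most $E$ detached jobs. Every fragment in any other ordinary job starts at the top of its twig. The anchor of such a job lies in $\Gamma_i^\mu$ for every contributing worker $i$.

Let $m_{iJ}$ and $m_{iQ}$ be the total sizes of worker $i$'s fragments in job $J$ and in its block $Q$. Put $m_J=\sum_im_{iJ}$, $m_Q=\sum_im_{iQ}$, and $\nu=1/(RE)$. Define
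$$\xi_{iJ}=\begin{cases}\dfrac{m_{iJ}+\nu m_{iQ}}{m_J+\nu m_Q}&\text{if }J\text{ is detached},\\[2ex] m_{iJ}/m_J&\text{otherwise.}\end{cases}$$
The fragments of one worker are disjoint. Therefore $\sum_Jm_{iJ}\le S$ and $\sum_{J\text{ detached}}\nu m_{iQ}\le\nu ES=\theta$.

Let $e$ be the common direction of the fragments in $J$. Subadditivity and (3) give $|J|e(J)\le m_J\min\{e+1/R,1\}$. Hence
$$\xi_{iJ}|J|e(J)\le m_{iJ}(e+1/R)+\nu m_{iQ}\,\mathbb 1\{J\text{ is detached}\}.$$
Write $\mathbf t_i$ for the total load of worker $i$'s twigs. Summing over $J$ and applying (3) to the fragments gives
$$\sum_J\xi_{iJ}|J|e(J)\le\mathbf t_i+3\theta.$$
A large block has $m_Q\ge Gh$, so we also have
$$h_i\sum_{J\text{ detached}}\xi_{iJ}\le\frac{S+\theta}{\nu G}\le2\theta.$$

Apply Lemma C.2 to the vectors $\big(|J|e(J),\;h\cdot\mathbb 1\{J\text{ is detached}\}\big)\in[0,P]^{d+1}$, where $h$ is the scale of $J$. Worker $i$ receives ordinary jobs satisfying
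$$\sum|J|e(J)\le\mathbf t_i+5\theta,\qquad h_i\cdot\#\{\text{detached jobs}\}\le4\theta.\tag{7}$$

**Step 5: Pins.** For every nonempty $\mu$ and every direction $e$, give worker $i$ a pin of class $(\mu,e)$ at each leaf of $\Gamma_i^\mu$. If $\Gamma_i^\mu=\{\rho\}$, put the pin at $\rho$. The resulting backbone is $\lambda_i$ restricted to $\Gamma_i$.

Consider a job of color $\mu$ assigned to $i$, with top label $\mu'\subseteq\mu$. If it is not detached, its anchor lies in $\Gamma_i^\mu\subseteq\Gamma_i^{\mu'}$. Book it on one of the worker's pins of its class in the subtree of its anchor.

If it is detached, add a pin of its class at its anchor and book it there. Since $\xi_{iJ}>0$, worker $i$ has a twig of color $\mu$ that meets the job's block. The path to the anchor thus lies in $\Gamma_i^\mu$, apart from a vertical path in that twig. The new pin changes the backbone at fewer than $h_i$ tokens. By (7), the final backbone has load at most $\operatorname{load}(\lambda_i)-\mathbf t_i+4\theta$.

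Set each pin's capacity to the total size booked on it, rounded up to a multiple of $q$. This gives (S3). Since $n_i\le S/h_i\le Z$, the worker has at most $2^KEZ+4Z=\ell$ pins. By (6) and (7), its nominal load is at most
$$\underbrace{\operatorname{load}(\lambda_i)-\mathbf t_i+4\theta+2\theta}_{\text{first term of (4)}}+\underbrace{\mathbf t_i+5\theta+8\theta+\ell(q-1)}_{\text{second term of (4)}}\le\mathbf w+20\theta.$$
This proves (S1). Finally, the backbones cover the labels of all heavy tokens, and the jobs cover the labels of all tokens in twigs. ∎

### C.4 Trading Cache for Time

The first step uses Belady's rule [24] of evicting what is needed last.

**Lemma C.3 (Sweep).** Let $h\ge\sigma$. Let $A\subseteq A^+$ be closed sets with $|A|\le B+\sigma$, such that the path of each token in $A^+$ has fewer than $h$ tokens outside $A$. Suppose a cache of capacity $B$ holds a closed subset of $A$ that misses at most $2h$ tokens of $A$. Then, within $|A^+\setminus A|+4h$ steps, it can hold every token of $A^+$ at some point and return to a subset of this kind.

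*Proof.* Visit $A^+$ in preorder, computing the current token $x$ if it is missing. If the cache is full, first evict a leaf of the cache that is off the path of $x$. One exists because that path has at most $B$ tokens, including $x$. Prefer a visited token outside $A$, then a visited token in $A$, and otherwise take the last cached token in preorder. All descendants of a visited off-path token have been visited. Hence each of the first two categories contains a leaf when it is the first nonempty one.

Unvisited tokens outside $A$ are never cached. After a step that evicts a token of $A$, the cache is therefore full, and all its tokens outside $A$ lie on the path of $x$. At most $\sigma+h\le2h$ tokens of $A$ are then missing. This bound thus holds throughout.

When an unvisited token is evicted, all later tokens of $A$ are missing. It is therefore among the last $2h$ tokens of $A$ in preorder. Each token is computed at most once, at its visit. A token of $A$ is computed only if it was missing initially or is among these last $2h$. At the end, evict everything outside $A$. ∎

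**Proof of Theorem 4.4.** Apply Lemma A.1 with $h_0=\sigma$ to the forest of copies. It gives $h\in[2\sigma,2^L\sigma]$ with $hn_h\le2T/L$. Place checkpoints at $0$, at $T$, at the multiples of $\lceil T/L\rceil$ below $T$, and at the first step of every copy of height $h$. They define at most $n_h+L$ intervals.

For consecutive checkpoints $s<s'$, put $A=X_s$, $A'=X_{s'}$, and $U=\bigcup_{t=s}^{s'}X_t$. Then $|U\setminus A|\le s'-s$.

We claim that the path of any $x\in X_t$, for $s\le t\le s'$, has fewer than $h$ tokens outside $A\cup A'$. These tokens form the bottom of the path. Suppose there are at least $h$ of them, and consider the copy at step $t$ of the highest one. This copy lies strictly between $s$ and $s'$ and has height at least $h$. It or one of its descendants has height exactly $h$. That creates a checkpoint strictly between $s$ and $s'$, a contradiction.

We maintain that, at each checkpoint, the new cache is a subset of the old one that misses at most $2h$ tokens. Let $U'$ consist of the tokens of $U$ whose paths meet $A'\setminus A$. Simulate the interval in three stages.

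1. Apply Lemma C.3 to $A\subseteq U\setminus U'$.
2. Move to a closed subset of $A'$ with $\min\{B,|A'|\}$ tokens. This takes at most $|A'\setminus A|+2h$ steps and leaves at most $\sigma$ tokens of $A'$ missing.
3. Apply Lemma C.3 to $A'\subseteq A'\cup U'$.

The sets in stages 1 and 3 are closed. On their paths, the tokens outside $A$ and outside $A'$, respectively, lie outside $A\cup A'$. The claim therefore verifies the hypothesis of the lemma.

The sets $(U\setminus U')\setminus A$, $A'\setminus A$, and $U'\setminus A'$ partition $U\setminus A$. So the three stages reach all of $U$ in at most $s'-s+10h$ steps. A token that first appears at $t\in(s,s']$ has $s'-t\le T/L$. Its delay is at most
$$T/L+10h(n_h+L)\le21T/L+10L2^L\sigma.\qquad∎$$

### C.5 Proof of Theorem 4.1

Set
$$\gamma=\delta/6,\qquad L_0=\lceil252/\delta\rceil,\qquad K=\lceil126L_02^{L_0}/\delta\rceil,\qquad\Delta=\lceil D/K\rceil.$$
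For a sketch and a request $r$, let $j=\min\Lambda(z_r)$. If this minimum exists and $(j-1)\Delta<D$, put
$$\tau_r=(j-1)\Delta+1+\lfloor\delta D\rfloor.$$
Otherwise put $\tau_r=\infty$. Let $\mathcal F(D)$ be the set of vectors obtained from all sketches.

**Property 1.** Extend each run of $\pi$ by idle steps if necessary, and let $U_j$ be the union of its sets $X_t$ over $(j-1)\Delta<t\le j\Delta$. Then $|U_j\setminus U_{j-1}|\le\Delta$ and $|U_j|\le\min\{B+\Delta-1,S\}$. The resulting plans are within budget. Theorem 4.3(3) gives a sketch that covers $z_r$ in the window containing $C_r(\pi)$ whenever $C_r(\pi)\le D$. Its promise vector is as required.

**Property 2.** Each $\tau_r$ depends only on $\Lambda(z_r)$, so Theorem 4.3(2) finds an optimal sketch. Decode it into plans by Theorem 4.3(1).

If $\Delta=1$, the loads are integers and $\gamma<1$, so the plans are within budget. Each sequence $U_1,\dots,U_K$ is then itself a run with capacity $B$, and all promises are met.

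If $\Delta\ge2$, then $D>K$, so $K\Delta\le2D$. Execute each plan window by window, evicting $U_{j-1}\setminus U_j$ and then computing $U_j\setminus U_{j-1}$ from the top down. This run has capacity $B+2\Delta$ and at most $4D$ steps. It reaches $U_j$ by step $j(1+\gamma)\Delta$.

Apply Theorem 4.4 with $\sigma=2\Delta$ and $L=L_0$. The resulting run has capacity $B$ and reaches every token of $U_j$ by step
$$j(1+\gamma)\Delta+\frac{84D}{L_0}+20L_02^{L_0}\Delta\le(j-1)\Delta+\Big(2\gamma+\frac{84}{L_0}+\frac{42L_02^{L_0}}{K}\Big)D\le(j-1)\Delta+\delta D.$$
Hence every finite promise is met. ∎
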